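\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hd}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\qed}{\hfill$\blacksquare$\par\medskip}
\begin{document}

\begin{center}
{\LARGE\bf Linear Periodic Protocols Attain the Optimal Robustness Margin of Right-Invertible Multi-Agent Systems with Time-Varying Parameter Uncertainties}
\vskip 0.4cm
Claude. Autonomous unpublished manuscript
\end{center}

{\noindent\small{\bf Abstract}:
This paper asks how much time-varying parameter uncertainty a network of continuous-time linear agents can tolerate. The agents share their nominal dynamics, and their uncertainties vary independently in a compact set. The graph is fixed, undirected and connected, with at least one pinned agent. The transfer matrix from the control input to the signal multiplied by the uncertainty is assumed to be right invertible; this assumption is not needed when that signal is scalar. It is shown that if any causal controller stabilizes the agents uniformly with bounded inputs, then a linear periodic protocol does so too. The competing controller may be nonlinear, centralized and informed of the current uncertainty. The protocol uses only a common clock and one weighted sum of relative states per agent, and only its coupling strength depends on the graph. For norm-bounded uncertainty, a formula for the optimal margin is derived when the agent is right invertible and its zeros are stable or semisimple and imaginary. Finally, two limits are established. There is an agent whose margin is infinite under periodic protocols but at most 26 under time-invariant protocols of every order. Without right invertibility, there is a finite uncertainty set for which nonlinear feedback succeeds and every linear protocol fails.}

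\section{Introduction}

Distributed control seeks to obtain, from local measurements, the guarantees that a centralized controller could give. For identical linear agents, the problem is usually reduced to a single agent through the eigenvalues of the graph Laplacian \cite{fax,li2010}. Physical agents are identical only up to parameters that are uncertain and may drift. A basic question is how large these uncertainties may be.

Li, Duan, Xie and Liu \cite{source} study agents with common nominal dynamics and different norm-bounded, time-varying uncertainties. In continuous time they obtain a static protocol from one linear matrix inequality (LMI), and the graph enters only through a coupling strength. Their design attains the largest uncertainty bound $\delta_Q$ that is compatible with \emph{quadratic} stability. Later work treats additive dynamic perturbations \cite{trentelman}, matched uncertainties \cite{li2014} and scalable practical synchronization \cite{ardelean}, again by Riccati equations or LMIs. For norm-bounded uncertainty, nonlinear or dynamic state feedback cannot improve on $\delta_Q$ within the quadratic framework \cite{kpz,rotea}.

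Outside that framework more is possible. For a single system, convex control Lyapunov functions characterize robust stabilizability \cite{bl95}, and measuring the uncertainty gives no advantage in continuous time when the input matrix is known \cite{bl00}. The resulting controllers are nonlinear, and Blanchini and Megretski \cite{bm} showed that static linear feedback cannot replace them. Linear dynamic compensators are obtained in \cite{bms}, but their matrices depend on the measured parameter. For constant uncertainty, the benefits of periodic control and of controller memory are studied in \cite{kpt,zeng}, and limits of linear feedback in \cite{shakouri}.

In a network, the difference between linear and nonlinear control is important. An agent in \cite{source} measures a weighted sum of relative states. A linear law commutes with this summation, whereas a nonlinear law does not. Thus the known optimal single-agent laws cannot be distributed in the manner of \cite{source}, and the static laws that can be distributed are not optimal.

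This paper closes that gap for continuous-time agents on fixed undirected graphs, provided that the transfer matrix from the input to the signal multiplied by the uncertainty is right invertible. For any compact uncertainty set, a linear periodic protocol succeeds whenever any causal controller achieves uniform stabilization with bounded inputs (Theorem 1). The protocol needs a common clock, but it does not measure the uncertainty. Its design is decoupled from the graph, as in \cite{source}. When the uncertainty multiplies a scalar signal, as in both examples of \cite{source}, the result holds for every agent (Corollary 1). For norm-bounded uncertainty and right-invertible agents whose zeros are stable or semisimple and imaginary, the optimal bound is computed in Theorem 2. It can be infinite while $\delta_Q\le1$. Theorem 3 shows that periodicity cannot be dispensed with, whatever the controller order. Theorem 4 shows that right invertibility cannot be dropped for general uncertainty sets.

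The main idea is time sharing. The controller represents the state as a combination of the vertices of a polytope and acts on one vertex at a time. The effect of the uncertainty can then be charged to the vertex that caused it by a linear operation.

Section 2 fixes the notation. Section 3 constructs the protocol and proves its optimality. Section 4 establishes the two limits. Section 5 gives examples, and Section 6 concludes.

\section{Graph Theory and Notation}

The Euclidean norm and its induced norm are written $|\cdot|$. The $\ell_1$ norm and its induced norm, which is the largest absolute column sum, are written $\|\cdot\|_1$. The $l$-th coordinate vector is $\iota_l$, the vector of ones is $\mathbf 1$, and $\ii=\sqrt{-1}$. The closed Euclidean unit ball is $\mathcal B$.

An undirected graph on $N\ge1$ nodes is given by weights $a_{ij}=a_{ji}\ge0$ with $a_{ii}=0$. Its Laplacian is $\mathcal L=\mathrm{diag}(\sum_ja_{ij})-[a_{ij}]$. Given pinning gains $d_i\ge0$, put $\Lh=\mathcal L+\mathrm{diag}(d_1,\dots,d_N)$, and let $\lambda_1$ be its smallest eigenvalue. If the graph is connected and some $d_i$ is positive, then $\lambda_1>0$ \cite{hong}.

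\section{Distributed Robust Control by Linear Periodic Protocols}

\subsection{Stabilizability by Arbitrary Controllers}

The agents are
\begin{equation}\label{agent}
\dot x_i=(A+DF_i(t)E)x_i+Bu_i,\qquad i=1,\dots,N,
\end{equation}
with $x_i\in\R^n$, $u_i\in\R^m$ and $Ex_i\in\R^k$. An uncertainty $F_i$ is \emph{admissible} if it is measurable and takes values in a given nonempty compact set $\F$ of real matrices. The model of \cite{source} is the ball $\F_\delta=\{F:|F|\le\delta\}$. We take $B$ of full column rank and $E$ of full row rank. The latter is no restriction: write $E=UE_1$, where $U$ has orthonormal columns, and replace $F$ by $FU$.

\hd{Assumption 1.} The graph is fixed, undirected and connected, and some $d_i$ is positive.

\hd{Assumption 2.} The rational matrix $G(s)=E(sI-A)^{-1}B$ is right invertible.

\medskip
Agent $i$ measures only $e_i=\sum_ja_{ij}(x_i-x_j)+d_ix_i$. The protocols considered are
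\begin{equation}\label{prot}
\dot q_i=A_p(t)q_i+B_p(t)e_i,\qquad u_i=c\,(C_pq_i+D_pe_i),
\end{equation}
where $q_i$ is finite dimensional, $c>0$ is the coupling strength, and $A_p,B_p$ are continuous with a common period. The agents share the time $t$, but do not exchange their controller states.

\hd{Definition 1.} An uncertain linear system is \emph{robustly stable} if there are $C,\beta>0$ such that its transition matrix satisfies $|\Phi(t,t_0)|\le Ce^{-\beta(t-t_0)}$ for all $t\ge t_0$ and all admissible uncertainties.

\hd{Definition 2.} A \emph{strategy} for one agent assigns a measurable input $u$ to each admissible $F$ on $[0,\infty)$, in such a way that $u$ on $[0,t]$ depends only on $F$ on $[0,t]$. Functions equal almost everywhere are identified. The agent is \emph{stabilizable} if every initial state has a strategy under which $x$ and $u$ are bounded and $x(t)\to0$, all uniformly in $F$.

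\medskip
Suppose that some causal controller gives the whole network these boundedness and convergence properties. It may be nonlinear and centralized, and it may measure every $F_i$. Fixing the initial states and uncertainties of agents $2,\dots,N$ turns it into a strategy for agent 1. Hence stabilizability is necessary for every such controller.

\hd{Lemma 1} \cite{morse}. Under Assumption 2, there are linear coordinates $(\eta,\xi,\zeta)$ for $x$, and a substitution $u=Rx+Q[\hat u^T,\check u^T]^T$ with $Q$ invertible and $\hat u\in\R^k$, in which one agent reads
\begin{equation}\label{nf}
\begin{aligned}
\dot\eta&=A_0\eta+(B_0+D_0F)z,& \dot\xi&=A_1\xi+B_1\check u+*,\\
\dot\zeta_{ab}&=\zeta_{a,b+1}+*\quad(1\le b<r_a),& \dot\zeta_{ar_a}&=\hat u_a+*\quad(1\le a\le k).
\end{aligned}
\end{equation}
Here $z=Ex=\Gamma[\zeta_{11},\dots,\zeta_{k1}]^T$ with $\Gamma$ invertible, and each $*$ is a fixed linear function of $(z,Fz)$. The matrix $A_1$ is Hurwitz. The eigenvalues of $A_0\in\R^{n_0\times n_0}$ are the invariant zeros of $(A,B,E)$ in the closed right half-plane.

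\medskip
This is Morse's canonical form with the output injection undone, which produces the terms in $z$. Right invertibility removes the observable block that has no inputs. The controllable block that has no outputs is stabilized by feedback and placed in $\xi$, together with the stable zeros. We write $\eta=\Pi x$, so that $\Pi B=0$ and $D_0=\Pi D$.

\hd{Condition Z.} There is a norm $V$ on $\R^{n_0}$, differentiable away from the origin, such that for each $\eta\ne0$ some $z\in\R^k$ satisfies
\begin{equation}\label{clf}
\nabla V(\eta)^T\big(A_0\eta+(B_0+D_0F)z\big)<0\qquad\text{for all }F\in\F.
\end{equation}
The condition is vacuous if $n_0=0$.

\medskip
The next lemma adapts the converse arguments of \cite{bl95,bl00}.

\hd{Lemma 2.} Under Assumption 2, a stabilizable agent satisfies Condition Z.

\hd{Proof.} For each fixed $F$ the agent is linear, so strategies can be superposed. Superposing those for $\iota_1,\dots,\iota_n$ gives constants $C,T_1$ and, for every $x_0$, a strategy with $|x|+|u|\le C|x_0|$ and $|x(T_1)|\le|x_0|/2$. Restarting at the multiples of $T_1$ gives
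\begin{equation}\label{exp}
|x(t)|+|u(t)|\le C'e^{-\gamma t}|x_0|
\end{equation}
for some $C',\gamma>0$.

Let the cost of a strategy be $\sup_F\operatorname{ess\,sup}_te^{\gamma t}(|x(t)|+|u(t)|)$, and let $W(x_0)$ be the infimum of the costs from $x_0$. By superposition $W$ is a norm, and $|x_0|\le W(x_0)\le C'|x_0|$. Therefore $\mathcal K_0=\Pi\{W\le1\}$ is compact, convex and symmetric, and it contains $r\mathcal B$ for some $r>0$.

Let $|p|=1$, and let $\eta_0$ maximize $p^T\eta$ on $\mathcal K_0$. Choose $x_0$ with $\Pi x_0=\eta_0$ and $W(x_0)\le1$, and put $z_0=Ex_0$. Apply a strategy of cost at most $1+\epsilon\le2$ to a constant $F\in\F$. Its continuation after time $t$ is a strategy for $x(t)$, so $W(x(t))\le(1+\epsilon)e^{-\gamma t}$. Moreover, $x$ is Lipschitz with a constant independent of $\epsilon$, and so is $\dot\eta=\Pi(A+DFE)x$. Hence
\[
p^T\eta_0+t\,p^T\big(A_0\eta_0+(B_0+D_0F)z_0\big)+O(t^2)\le(1+\epsilon)e^{-\gamma t}p^T\eta_0,
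\]
with $O(t^2)$ uniform in $\epsilon$. Letting $\epsilon\to0$ and then $t\to0$ yields
\begin{equation}\label{supp}
p^T\big(A_0\eta_0+(B_0+D_0F)z_0\big)\le-\gamma r\qquad\text{for all }F\in\F.
\end{equation}

Now put $\mathcal K=\mathcal K_0+\varepsilon\mathcal B$, where $\varepsilon>0$ and $\varepsilon|A_0|<\gamma r$. Each boundary point of $\mathcal K$ has a unique unit outer normal $p$, and equals $\eta_0+\varepsilon p$ with $\eta_0$ as above. The norm with unit ball $\mathcal K$ is therefore differentiable away from the origin. It satisfies \eqref{clf} on $\partial\mathcal K$ by \eqref{supp}, and elsewhere by scaling. \qed

\subsection{Construction of the Protocol}

For $g\in\R^M$, put $\mu_l(g)=g_l+\sum_{a\ne l}|g_a|$. This function is sublinear. Inequalities for $\mu_l$ are the usual description of polyhedral Lyapunov functions \cite{mp,bl95}. The point of the next lemma is that all the uncertain velocities at a vertex are lifted by one \emph{linear} map.

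\hd{Lemma 3.} Suppose that Condition Z holds and $n_0\ge1$. Then there are $\beta_0>0$, a matrix $X=[X_1,\dots,X_M]\in\R^{n_0\times M}$, vectors $z_l\in\R^k$ and matrices $K_l\in\R^{M\times n_0}$ such that, for all $l$ and all $F\in\F$,
\begin{equation}\label{lift}
XK_l=I,\qquad \mu_l\Big(K_l\big(A_0X_l+(B_0+D_0F)z_l\big)\Big)\le-\beta_0.
\end{equation}

\hd{Proof.} Fix $\eta$ with $V(\eta)=1$, and take $z$ as in \eqref{clf}. The compact set
\[
Y(\eta,z)=\{A_0\eta+(B_0+D_0F)z:F\in\F\}
\]
lies in the open half-space $\nabla V(\eta)^Ty<0$. Project it radially onto the hyperplane $\nabla V(\eta)^Ty=-1$, and enclose the image in the relative interior of a simplex of that hyperplane. The vertices $y_1,\dots,y_{n_0}$ of the simplex form a basis, and $Y(\eta,z)$ lies in the interior of the cone that they generate. Since $V$ is differentiable, the $y_a$ can be shortened so that $V(\eta+y_a)<1$.

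Both properties persist when $\eta$ moves slightly while $z$ and the $y_a$ stay fixed. By compactness, there is $\theta<1$ such that every $\eta$ with $V(\eta)=1$ has such data with $V(\eta+y_a)\le\theta$.

Take $\theta'\in(\theta,1)$. Choose $X_1,\dots,X_M$ with $V(X_l)=1$ so that the convex hull of the points $\pm X_l$ contains $\{V\le\theta'\}$. Let $z_l$ and $y_{la}$ be the data at $X_l$. Then $X_l+y_{la}=Xg_{la}$ for some $g_{la}$ with $\|g_{la}\|_1\le\theta/\theta'$. Define $K_l$ on the basis $(y_{la})_a$ by
\[
K_ly_{la}=g_{la}-\iota_l.
\]
Then $XK_l=I$ and $\mu_l(K_ly_{la})\le\theta/\theta'-1<0$. By sublinearity, $\mu_l(K_ly)<0$ on $Y(X_l,z_l)$. Compactness of these finitely many sets gives $\beta_0$. \qed

Choose smooth, nonnegative, $1$-periodic functions $\varphi_1,\dots,\varphi_M$ with mean one and disjoint supports. Choose a smooth $1$-periodic matrix $\bar K$ that takes values in the convex hull of the $K_l$ and equals $K_l$ on the support of $\varphi_l$. For a period $T>0$, set
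\[
K(t)=\bar K(t/T),\qquad Z(t)=\sum_l\varphi_l(t/T)z_l\iota_l^T,\qquad
\hat A=[K_1A_0X_1,\dots,K_MA_0X_M].
\]
Note that $XK(t)=I$ and $X\hat A=A_0X$.

\hd{Lemma 4.} For all sufficiently small $T$, the following system is robustly stable:
\begin{equation}\label{mux}
\dot\alpha=\big(\hat A+K(t)(B_0+D_0F(t))Z(t)\big)\alpha.
\end{equation}

\hd{Proof.} The system matrix has $\|\cdot\|_1$ norm at most some $b$ that is independent of $T$ and $F$. Let $J$ be its integral over $[t_0,t_0+T]$. By the choice of $\varphi_l$ and $\bar K$,
\[
J\iota_l=\int_{t_0}^{t_0+T}\varphi_l(t/T)\,K_l\big(A_0X_l+(B_0+D_0F(t))z_l\big)\,dt.
\]
Sublinearity and \eqref{lift} give $\mu_l(J\iota_l)\le-\beta_0T$. If $bT\le1$, then $I+J$ has a nonnegative diagonal, and hence $\|I+J\|_1\le1-\beta_0T$. The remaining terms of the Peano--Baker series have total norm at most $e^{bT}-1-bT\le b^2T^2$. Thus $\|\Phi(t_0+T,t_0)\|_1\le1-\beta_0T/2$ whenever $T\le\min\{1/b,\beta_0/(2b^2)\}$. \qed

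\hd{Remark 1.} Different vertices meet different values of $F$, because they are served at different times. This does no harm, since $\|\cdot\|_1$ is evaluated one column at a time. No bound on the rate of variation of $F$ is needed.

\medskip
The following standard two-time-scale estimate will be used twice.

\hd{Lemma 5.} Consider
\[
\dot y=P_0(t)y+P_1(t)s,\qquad \dot s=Ss+P_2(t)y+P_3(t)s.
\]
Suppose that the transition matrix of $P_0$ is bounded by $Ce^{-2\beta(t-t_0)}$, that $|e^{St}|\le Ce^{-\kappa t}$, and that $|P_1|,|P_2|,|P_3|\le\ell$, where $C,\beta,\ell>0$. If $\kappa\ge\beta+2C\ell(1+C\ell/\beta)$, then the transition matrix of the whole system is bounded by $C'e^{-\beta(t-t_0)}$, where $C'$ depends only on $C,\beta,\ell$.

\hd{Proof.} Let $\bar y$ and $\bar s$ be the maxima of $e^{\beta(t-t_0)}|y(t)|$ and $e^{\beta(t-t_0)}|s(t)|$ on an interval $[t_0,t_1]$. Variation of constants gives
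\[
\bar y\le C|y(t_0)|+\frac{C\ell}{\beta}\bar s,\qquad
\bar s\le C|s(t_0)|+\frac{C\ell}{\kappa-\beta}(\bar y+\bar s).
\]
Hence $\bar s\le2C|s(t_0)|+C|y(t_0)|$. This also bounds $\bar y$, and both bounds are independent of $t_1$. \qed

Fix $H$ with $HB=I$, and put $\bar D=(I-BH)D$. Linear controllers are distributed by means of an integral sliding variable, in the spirit of \cite{utkin}.

\hd{Lemma 6.} Suppose that the controller
\begin{equation}\label{single}
\dot v=A_c(t)v+B_c(t)x,\qquad u=C_c(t)v+D_c(t)x,
\end{equation}
with continuous periodic coefficients, robustly stabilizes $\dot x=(A+\bar DFE)x+Bu$. Then there are $\tau,C,\beta>0$ such that, on every graph satisfying Assumption 1 and for every $c\ge\tau/\lambda_1$, the protocol
\begin{equation}\label{dist}
\dot v_i=A_cv_i+B_ce_i,\qquad \dot\rho_i=C_cv_i+(HA+D_c)e_i,\qquad u_i=c(\rho_i-He_i)
\end{equation}
robustly stabilizes \eqref{agent}. With $q_i=(v_i,\rho_i)$, the stacked states satisfy
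\begin{equation}\label{bound}
|x(t)|\le Ce^{-\beta(t-t_0)}\big(|x(t_0)|+|q(t_0)|/\lambda_1\big).
\end{equation}

\hd{Proof.} Put $\tilde v=(\Lh^{-1}\otimes I)v$ and $\tilde\rho=(\Lh^{-1}\otimes I)\rho$. Since $e=(\Lh\otimes I)x$ and all agents use the same matrices,
\[
\dot{\tilde v}_i=A_c\tilde v_i+B_cx_i,\qquad \dot{\tilde\rho}_i=HAx_i+u_i^c,\qquad u_i^c:=C_c\tilde v_i+D_cx_i.
\]
Let $s_i=Hx_i-\tilde\rho_i$ and $\bar x_i=x_i-Bs_i$. Then $u=-c(\Lh\otimes I)s$, and
\[
\dot s_i=u_i-u_i^c+HDF_iEx_i,\qquad \dot{\bar x}_i=(A+\bar DF_iE)x_i+Bu_i^c.
\]
After substituting $x_i=\bar x_i+Bs_i$, this is the system of Lemma 5 with $y=(\bar x,\tilde v)$ and $S=-c\Lh\otimes I$. The matrix $P_0$ consists of $N$ decoupled copies of the robustly stable single-agent loop. The matrices $P_1,P_2,P_3$ are block diagonal, with bounds independent of $N$, the graph and $c$. Finally, $|e^{St}|\le e^{-c\lambda_1t}$. Lemma 5 gives the result, because $|\Lh^{-1}|=1/\lambda_1$. \qed

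\hd{Algorithm 1.} Under Assumption 2 and Condition Z, construct a protocol as follows.
\begin{itemize}
\item[1)] Take $X,\hat A,K(t),Z(t)$ from Lemmas 3 and 4, and form the filter
\begin{equation}\label{filter}
\alpha=v+K\eta,\qquad \dot v=\hat A\alpha-(\dot K+KA_0)\eta-K_1(A_0+I)Xv.
\end{equation}
If $n_0=0$, omit the filter and read $Z\alpha$ as zero.
\item[2)] For a sufficiently small $\varepsilon\in(0,1]$, put $s_{a1}=\zeta_{a1}-(\Gamma^{-1}Z\alpha)_a$ and $s_{ab}=\varepsilon^{b-1}\zeta_{ab}$ for $b\ge2$. Set
\[
\hat u_a=-\varepsilon^{-r_a}\sum_{b=1}^{r_a}\binom{r_a}{b-1}s_{ab},\qquad\check u=0.
\]
Steps 1) and 2) define a controller of the form \eqref{single}.
\item[3)] Implement this controller as in \eqref{dist}, with $c\ge\tau/\lambda_1$.
\end{itemize}
Step 2) is the usual high-gain feedback of almost disturbance decoupling \cite{willems}.

\hd{Theorem 1.} Suppose that Assumption 2 holds and that $\F$ is nonempty and compact. Then the following are equivalent.
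\begin{itemize}
\item[(a)] The agent is stabilizable in the sense of Definition 2.
\item[(b)] Condition Z holds.
\item[(c)] There are a linear periodic protocol \eqref{prot} and constants $\tau,C,\beta>0$ such that, on every graph satisfying Assumption 1 and for every $c\ge\tau/\lambda_1$, the network is robustly stable and satisfies \eqref{bound}.
\end{itemize}

\hd{Proof.} Taking $N=1$ shows that (c) implies (a). By Lemma 2, (a) implies (b).

Assume (b). In view of Lemma 6, it suffices to show that steps 1) and 2) robustly stabilize one agent with $D$ replaced by $\bar D$. Since $\Pi\bar D=\Pi D$, this replacement changes only the terms $*$ in \eqref{nf}.

Put $\tilde\eta=Xv$. From $XK=I$, $X\dot K=0$ and $X\hat A=A_0X$, we get
\[
\dot{\tilde\eta}=A_0(\tilde\eta+\eta)-A_0\eta-(A_0+I)\tilde\eta=-\tilde\eta.
\]
Differentiating $\alpha=v+K\eta$ gives
\begin{equation}\label{alpha}
\dot\alpha=\hat A\alpha+K(B_0+D_0F)z-K_1(A_0+I)\tilde\eta,\qquad
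z=Z\alpha+\Gamma[s_{11},\dots,s_{k1}]^T.
\end{equation}
Let $y=(\tilde\eta,\alpha,\xi)$. The map $(x,v)\mapsto(y,s)$ is linear, continuous and periodic in time. It is invertible, because $\eta=X\alpha-\tilde\eta$ and $v=\alpha-K\eta$. It therefore preserves robust stability.

With $s=0$, the equation for $y$ is block triangular with bounded couplings. Its diagonal blocks are $-I$, the matrix of \eqref{mux}, and $A_1$. By Lemma 4 it is robustly stable. Neither this equation nor the way in which $s$ enters it depends on $\varepsilon$.

The equation for $s$ has the form
\[
\dot s=\varepsilon^{-1}S_0s+P_2(t)y+P_3(t)s,
\]
where $S_0$ is block diagonal and its blocks are companion matrices with all eigenvalues equal to $-1$. The last two terms collect the terms $*$, multiplied by $\varepsilon^{b-1}\le1$, and the term $-\Gamma^{-1}(\dot Z\alpha+Z\dot\alpha)$. By \eqref{alpha}, $P_2$ and $P_3$ are bounded independently of $\varepsilon$ and $F$. Lemma 5 now gives robust stability for small $\varepsilon$. \qed

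\hd{Corollary 1.} If $E$ has a single row, then (a) and (c) are equivalent without Assumption 2.

\hd{Proof.} Assumption 2 can fail only if $G=0$, and only the implication from (a) to (c) needs proof. In this case the unobservable subspace $\mathcal N$ of $(E,A)$ contains the range of $B$. The dynamics induced on $\R^n/\mathcal N$ do not depend on the input, and they are the same for $D$ and $\bar D$. They are robustly stable by \eqref{exp}, whose derivation did not use Assumption 2.

Fix $F_0\in\F$. By (a), some $R$ makes $A+DF_0E+BR$ Hurwitz. For every $F$, the matrix $A+\bar DFE+BR$ leaves $\mathcal N$ invariant and agrees there with this Hurwitz matrix. Thus $u=Rx$ gives a robustly stable triangular system, and Lemma 6 applies. \qed

\hd{Remark 2.} The protocol matrices and the constants in \eqref{bound} are independent of the graph and of $N$. The cost of optimality is complexity. Condition Z is not an LMI, and no bound is claimed for the order $M$, the frequency $1/T$ or the gains.

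\subsection{The Largest Uncertainty Bound}

For $\F=\F_\delta$, let $\delta^*$ be the supremum of those $\delta$ for which the agent is stabilizable. No controller covered by Definition 2 tolerates a bound above $\delta^*$. Under Assumption 2, or if $k=1$, every bound below $\delta^*$ is tolerated by a protocol \eqref{prot}. By comparison, the bound of \cite{source} is
\begin{equation}\label{dq}
\delta_Q=\sup\big\{\|E(sI-A-BR)^{-1}D\|_\infty^{-1}:A+BR\text{ is Hurwitz}\big\}.
\end{equation}

Define the cone $\mathcal C_\delta=\{p:|B_0^Tp|\le\delta|D_0^Tp|\}$. Since
\[
\max_{F\in\F_\delta}p^T(B_0+D_0F)z=p^TB_0z+\delta|D_0^Tp|\,|z|,
\]
the requirement \eqref{clf} becomes
\begin{equation}\label{ball}
\nabla V(\eta)^TA_0\eta<0\quad\text{whenever }\eta\ne0\text{ and }\nabla V(\eta)\in\mathcal C_\delta.
\end{equation}

\hd{Theorem 2.} Suppose that Assumption 2 holds and that $A_0$ is diagonalizable with all eigenvalues on the imaginary axis. Then the agent is stabilizable for $\F_\delta$ if and only if no nonzero solution of $\dot p=-A_0^Tp$ stays in $\mathcal C_\delta$ for all $t\ge0$. Consequently,
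\[
\delta^*=\inf_{p\ne0}\ \sup_{t\ge0}\frac{|B_0^Te^{-A_0^Tt}p|}{|D_0^Te^{-A_0^Tt}p|}.
\]
Here $0/0=0$, $a/0=\infty$ for $a>0$, and $\delta^*=0$ if no $\delta$ is tolerated.

\hd{Proof.} (Necessity) Suppose that such a solution exists, and put $b=B_0^Tp(t)$ and $d=D_0^Tp(t)$. Let $F=-db^T/|d|^2$, with $F=0$ where $d=0$. Then $|F|\le\delta$ and $p^T(B_0+D_0F)=0$, so $p^T\eta$ is constant for every input. As $p$ is bounded, $\eta$ cannot tend to zero when this constant is nonzero.

(Sufficiency) Choose coordinates in which $A_0=-A_0^T$. We make the weak Lyapunov function $|\eta|^2$ strict by averaging, as in \cite{mm}. For $\eta\ne0$, let
\[
\chi(\eta)=|\eta|^{-4}\max\{0,|B_0^T\eta|^2-\delta^2|D_0^T\eta|^2\}^3.
\]
This function is even, $C^2$ and homogeneous of degree two, and it vanishes exactly on $\mathcal C_\delta$. Every nonzero orbit leaves $\mathcal C_\delta$. By compactness of the sphere, there are $T_2,\kappa>0$ with $T_2^{-1}\int_0^{T_2}\chi(e^{A_0t}\eta)\,dt\ge\kappa|\eta|^2$. Put
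\[
\psi(\eta)=-\int_0^{T_2}(1-t/T_2)\chi(e^{A_0t}\eta)\,dt,\qquad U(\eta)=|\eta|^2+\varepsilon\psi(\eta).
\]
The Hessian of $\psi$ is bounded. For small $\varepsilon>0$, $U$ is therefore convex and positive definite, and $V=\sqrt U$ is a norm. Integration by parts gives
\[
\nabla U(\eta)^TA_0\eta\le\varepsilon\big(\chi(\eta)-\kappa|\eta|^2\big).
\]
If $|\eta|=1$ and $\nabla U(\eta)\in\mathcal C_\delta$, then $\chi(\eta+\frac\varepsilon2\nabla\psi(\eta))=0$. For small $\varepsilon$, uniform continuity forces $\chi(\eta)<\kappa$. Hence \eqref{ball} holds, and Theorem 1 applies. \qed

\section{Limits of Linear Protocols}

\subsection{Time-Invariant Protocols}

Consider the fifth-order agent with one input and one real parameter $|f(t)|\le\delta$,
\begin{equation}\label{five}
\dot\eta_1=3\ii\,\eta_1+(f-y_1)z,\qquad \dot\eta_2=5\ii\,\eta_2+(f-y_2)z,\qquad \dot z=u.
\end{equation}
Here $\eta_1,\eta_2\in\mathbf C\cong\R^2$, $z\in\R$, $y_1=-5+\ii$ and $y_2=7+\ii$. Assumption 2 holds, since $G(s)=1/s$.

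\hd{Theorem 3.} The agent \eqref{five} has $\delta^*=\infty$. If $\delta\ge26$, then no protocol \eqref{prot} with constant matrices, of any order and with any $c$, robustly stabilizes these agents on any graph satisfying Assumption 1.

\hd{Proof.} Suppose that the criterion of Theorem 2 fails for some $\delta$. Then there is $p=(p_1,p_2)\ne0$ such that every zero $t\ge0$ of
\[
d(t)=\mathrm{Re}(p_1e^{3\ii t}+p_2e^{5\ii t})
\]
is also a zero of $\mathrm{Re}(\bar y_1p_1e^{3\ii t}+\bar y_2p_2e^{5\ii t})$. Since $d(t+\pi)=-d(t)$, the number of sign changes of $d$ in $[0,\pi)$ is odd. If there were only one, at $t_0$, then $d(t)\sin(t-t_0)$ would have constant sign. This is impossible, because its mean is zero. Hence $d$ has three distinct zeros $t_1,t_2,t_3$ in $[0,\pi)$.

In $\mathbf C^2\cong\R^4$, the vectors $p$ and $p'=(\bar y_1p_1,\bar y_2p_2)$ are independent over $\R$, since $y_1$ and $y_2$ are not real. The vectors $(e^{-3\ii t_a},e^{-5\ii t_a})$, $a=1,2,3$, span three distinct real lines in the plane $\mathcal P=\{p,p'\}^\perp$. The quadratic form with matrix $J=\mathrm{diag}(I_2,-I_2)$ vanishes on these lines, and therefore on $\mathcal P$. It follows that $\mathcal P^\perp=J\mathcal P$, so the form also vanishes at $p$ and $p'$. This gives $|p_1|=|p_2|\ne0$ and $|y_1|=|y_2|$, which is false. Thus $\delta^*=\infty$.

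Now suppose that a time-invariant protocol is robustly stabilizing. Give all agents the same $f$, and restrict the network to the invariant subspace associated with one eigenvector of $\Lh$. The result is one agent with a time-invariant controller, and it is stable for $f=0$. Let $\mathcal T$ be its transfer function from $w$ to $z$, where $w$ replaces $fz$. By \eqref{five},
\[
\mathcal T(3\ii)=1/y_1,\qquad\mathcal T(5\ii)=1/y_2.
\]
Let $g=\mathcal T(15\ii)$. Since $|y_1-y_2|=12$, either $|1/g-y_1|\ge8$ or $|1/g-y_2|\ge4$, where $1/0=\infty$. Take $(y,\omega,\nu)=(y_1,3,5)$ in the first case and $(y_2,5,3)$ otherwise. Then $\nu\omega=15$ and $|1/g-y|\ge2(\nu-1)$.

Put $b=-\ii/(1-gy)$ and $a=gb$. Then $b=ay-\ii$ and $|a|\le1/(2\nu-2)$. With $\theta=\omega t$, the input
\[
w=\mathrm{Im}\big[(1-a)ye^{\ii\theta}+be^{\ii\nu\theta}\big]
=(\mathrm{Re}\,y)\sin\theta+\mathrm{Im}\big[b(e^{\ii\nu\theta}-e^{\ii\theta})\big]
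\]
has the periodic response
\[
z=\mathrm{Im}\big[(1-a)e^{\ii\theta}+ae^{\ii\nu\theta}\big]
=\sin\theta+\mathrm{Im}\big[a(e^{\ii\nu\theta}-e^{\ii\theta})\big].
\]
Because $\nu$ is odd, $|e^{\ii\nu\theta}-e^{\ii\theta}|\le(\nu-1)|\sin\theta|$. Hence
\[
|z|\ge\tfrac12|\sin\theta|,\qquad
|w|\le\big(|\mathrm{Re}\,y|+\tfrac12|y|+\nu-1\big)|\sin\theta|\le13|\sin\theta|.
\]
Let $f=w/z$, with $f=0$ where $z=0$. Then $|f|\le26$, and the closed loop has a nonzero periodic solution. This contradicts robust stability. \qed

\subsection{Agents That Are Not Right Invertible}

Let $x=(\xi,y)\in\R^3\times\R^3$, $\epsilon=1/100$, $A=-\epsilon I$, $D=E=I$ and $B=[\mathbf 1^T,0]^T$. Put $p_a=\iota_a-\mathbf 1/3$ for $a=1,2,3$. Let $\F$ consist of
\begin{equation}\label{six}
F_0=\begin{bmatrix}-I&0\\I&0\end{bmatrix},\qquad
F_{p,\sigma}=\begin{bmatrix}0&p\sigma^T\\0&-I\end{bmatrix},
\end{equation}
for all $p\in\{\pm p_1,\pm p_2,\pm p_3\}$ and $\sigma\in\{\pm1\}^3$. The number $4/3$ below is the projection constant of the regular hexagon \cite{grunbaum}. A related advantage of nonlinear control for peak gains appears in \cite{stoorvogel}.

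\hd{Theorem 4.} With the uncertainty set \eqref{six}, this agent is stabilizable. However, no protocol \eqref{prot} robustly stabilizes such agents on any graph.

\hd{Proof.} Let $o(\xi)=\max_a\xi_a-\min_a\xi_a$, and let $h(\xi)$ be the median of the entries of $\xi$. Then $o(p_a)=1$ and $\|\xi\|_1\le o+3|h|$. Apply the Lipschitz feedback $u=-1000\,h(\xi)$. Under each matrix in \eqref{six}, almost everywhere,
\[
\frac{d}{dt}(o+\|y\|_1)\le-\epsilon(o+\|y\|_1)+3|h|,\qquad
\frac{d}{dt}|h|\le-1000|h|+\|y\|_1.
\]
Thus $o+\|y\|_1+\frac\epsilon2|h|$ decays at rate at least $\epsilon/2$, and the agent is stabilizable.

Now take any protocol \eqref{prot}, and hold the uncertainties of agents $2,\dots,N$ constant. Suppose that $y(t_0)\ne0$ for agent 1, and scale the solution so that $\|y(t_0)\|_1=1$. Choose $\sigma$ with $\sigma^Ty(t_0)=1$. Apply $F_{p,\sigma}$ for three time units, and then $F_0$ for three more.

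During the first phase, $p\sigma^Ty=pe^{-(1+\epsilon)(t-t_0)}$ whatever the input. This term acts as an external input that is linear in $p$. During the second phase, the closed-loop matrix does not depend on $p$. Hence $y(t_0+6)=y^0+Lp$, where $y^0$ is independent of $p$ and $L$ is linear. The control acts only along $\mathbf 1$. Integrating the components orthogonal to $\mathbf 1$ gives
\[
Lp=\vartheta p+\ell(p)\mathbf 1,\qquad\vartheta=e^{-6\epsilon}(1-e^{-3})^2>0.84,
\]
with $\ell$ linear. Since $p_1+p_2+p_3=0$, some $a$ has $\ell(p_a)\le0$. For this $a$,
\[
\|Lp_a\|_1\ge(2\iota_a-\mathbf 1)^TLp_a=\tfrac43\vartheta-\ell(p_a)>1.1.
\]
One of the choices $p=\pm p_a$ therefore gives $\|y(t_0+6)\|_1>1.1$. Repeating this step produces an admissible uncertainty with an unbounded solution. \qed

\hd{Remark 3.} The case $N=1$ of Theorems 3 and 4 concerns a single uncertain system. These theorems extend the separation of \cite{bm} from static linear feedback to time-invariant and to periodic linear feedback of every order, respectively. Theorem 1 shows that the second separation cannot occur under Assumption 2.

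\section{Examples}

Both examples are solved analytically. In each, $B=\iota_3$, $D=\iota_2$, $E=\iota_3^T$ and $\F=[-\delta,\delta]$. Thus $\eta=(x_1,x_2)$, $B_0=\iota_1$, $D_0=\iota_2$ and $\mathcal C_\delta=\{|p_1|\le\delta|p_2|\}$. We write $\mathcal T$ for any closed-loop transfer function in \eqref{dq}.

\hd{Example 1.} Take an oscillator with an uncertain actuation direction, of the type used in \cite{bm}, driven through an integrator:
\[
A=\begin{bmatrix}\sigma&-1&1\\1&\sigma&0\\0&0&0\end{bmatrix},\qquad\sigma\ge0.
\]
Every stabilizing gain has $\mathcal T(\sigma+\ii)=-\ii$, so $\delta_Q\le1$. For $\sigma=0$, the ratio in Theorem 2 has the form $|\cot(t+\theta)|$, so $\delta^*=\infty$. For fixed $\delta$ and $V$, inequality \eqref{ball} survives small changes of $A_0$. Hence $\delta^*\to\infty$ as $\sigma\downarrow0$. The improvement over the LMI design is therefore unbounded even for third-order agents with strictly unstable zeros.

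\hd{Example 2.} An improvement also occurs with real zeros. Let
\[
A=\begin{bmatrix}1&0&1\\1&1&0\\0&0&0\end{bmatrix}.
\]
Every stabilizing gain has $\mathcal T(1)=0$ and $\mathcal T'(1)=-1$. The Schwarz lemma gives $\|\mathcal T\|_\infty\ge2$, so $\delta_Q\le0.5$. We show that Condition Z holds for $\delta>0$ exactly when
\begin{equation}\label{ex2}
2\delta-1<e^{-2\delta}.
\end{equation}
It follows that $\delta^*\approx0.639$.

Suppose that \eqref{ball} holds, and let $\phi(t)=\max_{V(\eta)\le1}(t\eta_1+\eta_2)$. At a maximizer, $\eta_1$ is a subgradient of $\phi$, and \eqref{ball} reads $\eta_1<-\phi(t)$ for $|t|\le\delta$. Hence $\phi(\delta)\le e^{-2\delta}\phi(-\delta)$. If $\eta$ is a maximizer at $t=-\delta$, then symmetry of the unit ball gives
\[
\phi(\delta)\ge-(\delta\eta_1+\eta_2)=-\phi(-\delta)-2\delta\eta_1>(2\delta-1)\phi(-\delta).
\]
This proves \eqref{ex2}.

Conversely, assume \eqref{ex2}, and choose $\gamma>1$ with $2\gamma\delta-1<e^{-2\gamma\delta}$. Let $\mathcal K_0$ be the convex hull of the points $\pm\eta(r)$, where $\eta(r)=e^{-\gamma r}(-\gamma,1+\gamma r)^T$ and $|r|\le\delta$. For $|t|\le\delta$ and $b=\gamma(t-r)$,
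\[
(t,1)\,\eta(r)=e^{-\gamma t}e^b(1-b).
\]
The factor $e^b(1-b)$ lies in $(-1,1]$ and equals one only at $b=0$. So the functional $(t,1)$ is maximized on $\mathcal K_0$ only at $\eta(t)$, and there $(t,1)A_0\eta(t)=(1-\gamma)e^{-\gamma t}<0$. For small $\varepsilon>0$, the norm with unit ball $\mathcal K_0+\varepsilon\mathcal B$ satisfies \eqref{ball}.

\section{Conclusion}

For continuous-time agents that are right invertible, or whose uncertainty multiplies a scalar signal, linear periodic protocols tolerate every compact uncertainty set that any uniformly stabilizing causal controller with bounded inputs tolerates. They do so on every fixed, connected, undirected graph with a pinned agent, and only the coupling strength depends on the graph. Time-invariant protocols can fall short by an infinite factor, and for general uncertainty sets the rank condition cannot be removed. It remains open whether that condition is needed for norm balls. Bounds on the controller order and the discrete-time case are also left open.

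\begin{thebibliography}{99}\small
\bibitem{fax} J. A. Fax and R. M. Murray, Information flow and cooperative control of vehicle formations, \emph{IEEE Trans. Automat. Control}, 49, 2004.
\bibitem{li2010} Z. Li, Z. Duan, G. Chen and L. Huang, Consensus of multiagent systems and synchronization of complex networks: a unified viewpoint, \emph{IEEE Trans. Circuits Syst. I}, 57, 2010.
\bibitem{source} Z. Li, Z. Duan, L. Xie and X. Liu, Distributed robust control of linear multi-agent systems with parameter uncertainties, arXiv:1109.3781, 2011.
\bibitem{trentelman} H. L. Trentelman, K. Takaba and N. Monshizadeh, Robust synchronization of uncertain linear multi-agent systems, \emph{IEEE Trans. Automat. Control}, 58, 2013.
\bibitem{li2014} Z. Li, Z. Duan and F. L. Lewis, Distributed robust consensus control of multi-agent systems with heterogeneous matching uncertainties, \emph{Automatica}, 50, 2014.
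\bibitem{ardelean} A. Ardelean, G. Casadei and P. Frasca, Scalable practical synchronization of heterogeneous linear systems, arXiv:2611.12423, 2026.
\bibitem{kpz} P. P. Khargonekar, I. R. Petersen and K. Zhou, Robust stabilization of uncertain linear systems: quadratic stabilizability and $H^\infty$ control theory, \emph{IEEE Trans. Automat. Control}, 35, 1990.
\bibitem{rotea} M. A. Rotea and P. P. Khargonekar, Stabilization of uncertain systems with norm bounded uncertainty: a control Lyapunov function approach, \emph{SIAM J. Control Optim.}, 27, 1989.
\bibitem{bl95} F. Blanchini, Nonquadratic Lyapunov functions for robust control, \emph{Automatica}, 31, 1995.
\bibitem{bl00} F. Blanchini, The gain scheduling and the robust state feedback stabilization problems, \emph{IEEE Trans. Automat. Control}, 45, 2000.
\bibitem{bm} F. Blanchini and A. Megretski, Robust state feedback control of LTV systems: nonlinear is better than linear, \emph{IEEE Trans. Automat. Control}, 44, 1999.
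\bibitem{bms} F. Blanchini, S. Miani and C. Savorgnan, Stability results for linear parameter varying and switching systems, \emph{Automatica}, 43, 2007.
\bibitem{kpt} P. P. Khargonekar, K. Poolla and A. Tannenbaum, Robust control of linear time-invariant plants using periodic compensation, \emph{IEEE Trans. Automat. Control}, 30, 1985.
\bibitem{zeng} X. Zeng, N. Ozay and M. Sznaier, Benefits of linear dynamic state feedback in co-stabilization, arXiv:2609.23692, 2026.
\bibitem{shakouri} A. Shakouri, M. Heidema and H. J. van Waarde, Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback, arXiv:2608.19010, 2026.
\bibitem{hong} Y. Hong, J. Hu and L. Gao, Tracking control for multi-agent consensus with an active leader and variable topology, \emph{Automatica}, 42, 2006.
\bibitem{morse} A. S. Morse, Structural invariants of linear multivariable systems, \emph{SIAM J. Control}, 11, 1973.
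\bibitem{mp} A. P. Molchanov and Ye. S. Pyatnitskiy, Criteria of asymptotic stability of differential and difference inclusions encountered in control theory, \emph{Systems Control Lett.}, 13, 1989.
\bibitem{utkin} V. Utkin and J. Shi, Integral sliding mode in systems operating under uncertainty conditions, \emph{Proc. IEEE Conf. Decision and Control}, 1996.
\bibitem{willems} J. C. Willems, Almost invariant subspaces: an approach to high gain feedback design, Part I, \emph{IEEE Trans. Automat. Control}, 26, 1981.
\bibitem{mm} M. Malisoff and F. Mazenc, \emph{Constructions of Strict Lyapunov Functions}, Springer, 2009.
\bibitem{grunbaum} B. Gr\"unbaum, Projection constants, \emph{Trans. Amer. Math. Soc.}, 95, 1960.
\bibitem{stoorvogel} A. A. Stoorvogel, Nonlinear $L_1$ optimal controllers for linear systems, \emph{IEEE Trans. Automat. Control}, 40, 1995.
\end{thebibliography}

\end{document}
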